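# Exact Error Bounds and Breakdown Points for Restoration under Non-convex Fidelity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex fidelity losses are used in signal restoration because they discount corrupted measurements. The recovery theorem of Pinilla and Thiyagalingam allows such losses, but its error bound depends on the unknown signal and on the largest noise entry. For Gaussian matrices with $m\sim ck\log(n/k)$ rows, we replace it by a bound that depends only on the loss, the noise budget and $c$. For every admissible loss and every Lipschitz sparsity regularizer, this bound is the exact limit of the worst error among feasible points that are at least as good as the true signal. For bounded losses we obtain the exact constant $c_\star(\beta)$ at which global minimizers withstand a fraction $\beta<1/2$ of adversarial outliers. It grows like $(12/\pi)(1-2\beta)^{-3}$. We also prove, with matching non-asymptotic bounds, that regularizers of $\ell_p$ type lower the exponent $3$ to $(2+p)/(2-p)$.

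## 1 Introduction

Compressive restoration estimates a $k$-sparse signal $x\in\mathbb R^n$ from observations $y=Ax+\eta\in\mathbb R^m$. Given a regularizer $g$ and a fidelity loss $f$, one solves

$$\underset{z\in\mathbb R^n}{\text{minimize}}\ \ g(z)\quad\text{subject to}\quad f(Az-y)\le\epsilon. \tag{1}$$

Pinilla & Thiyagalingam (2024, Theorem 7) state a guarantee for the global minimizers of (1) when both functions are non-convex. They assume the restricted isometry property (RIP) with $\delta_{2k}<4/\sqrt{41}$. Their noise term is $\sqrt\epsilon$ times a factor that depends on $x$ and $\eta$. For the Cauchy, Geman–McClure and Welsch losses, a single growing outlier makes this factor diverge. They list the removal of the dependence on $\eta$ as future work.

The RIP alone cannot give a uniform bound. It allows a column of $A$ to have only one non-zero entry. If $x$ is supported on that column and the budget $\epsilon$ pays for one arbitrary outlier, then $z=0$ solves (1) for $y=Ax$, however large $x$ is. We therefore study Gaussian matrices, which that paper also uses to test its theorem.

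Without outliers, the sharp RIP bound for the $\ell_1$-norm is $\delta_{2k}<1/\sqrt2$ (Cai & Zhang, 2014), and about $2ek\log(n/k)$ Gaussian measurements suffice (Donoho & Tanner, 2009). With adversarial outliers, the $\ell_1$ loss tolerates a fraction of about $0.239$ (Dwork et al., 2007; Karmalkar & Price, 2019). At large redundancy, $\ell_p$ losses approach $1/2$ as $p\to0$ (Wang et al., 2011). Gaussian matrices also retain an RIP after rows are erased (Voroninski & Xu, 2016; Han & Xu, 2017), which gives sufficient conditions of the form $m\ge C(\beta)k\log(n/k)$ for an outlier fraction $\beta$. To our knowledge, neither the best $C(\beta)$ nor the exact error for a general loss has been determined. Table 1 summarizes the comparison.

**Table 1: Uniform recovery guarantees.**

| Reference | Fidelity | Arbitrary outliers | Requirement |
|---|---|---|---|
| Donoho & Tanner (2009) | equality | none | $c>2e$ |
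| Karmalkar & Price (2019) | $\ell_1$ | $\beta<0.239$ | $c$ large enough |
| Pinilla & Thiyagalingam (2024) | admissible | bound diverges | RIP |
| This paper | bounded admissible | every $\beta<1/2$ | $c>c_\star(\beta)$, sharp |

Our contributions are as follows.

- We compute the limiting worst-case error for every admissible loss (Theorem 1). The proof identifies the distributions that the measured error can have (Theorem 2).
- We determine the exact trade-off between measurements and outliers for bounded losses (Theorem 3).
- We show that, near $\beta=1/2$, a non-convex regularizer saves a factor polynomial in $1/(1-2\beta)$, and we find the optimal exponent (Theorem 4).

## 2 Preliminaries

The entries of a vector $w$ are $w[i]$, and $\mathcal L(w)$ is their empirical distribution. We write $\mathcal G$ for the standard normal law and $Z$ for a variable with this law. The quadratic Wasserstein distance is $W_2$. The relative entropy with respect to the standard Gaussian law of the same dimension is $D(\cdot)$.

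The matrix $A$ has independent standard normal entries, and

$$f(w)=\frac1m\sum_{i=1}^m s_f(|w[i]|),\qquad g(z)=\sum_{j=1}^n s_g(|z[j]|).$$

Both $s_f$ and $s_g$ are non-decreasing, vanish at $0$, and are not identically zero.

**Definition 1.** The function $f$ is a *loss* if $s_f(w)/w^2$ is non-increasing on $(0,\infty)$. It is *admissible* if $s_f$ is also strictly increasing.

This includes the admissible functions of Pinilla & Thiyagalingam (2024). Their quasi-invex variants are losses, as is the *counting loss* $s_f(w)=1_{w>0}$. Every such $s_f$ is lower semicontinuous, positive on $(0,\infty)$, and of at most quadratic growth.

**Definition 2.** For $p\in(0,1]$, the regularizer $g$ has *order $p$* if $s_g(w)/w^p$ is non-increasing. It has *exact order $p$* if this ratio is also bounded.

Order $p$ implies order $1$, which is the assumption made in the proof of their Theorem 7. The $\ell_1$-norm, MCP, SCAD, capped $\ell_1$ and smoothed $LL_p$ (minus its value at $0$) have exact order $1$. The choices $w^p$ and $\log(1+w^p)$ have exact order $p$.

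**Definition 3.** The *worst-case error* $\mathcal E$ is the supremum of $\|\hat x-x\|_2$ over all $k$-sparse $x$, all $y$, and all $\hat x$ such that

$$f(Ax-y)\le\epsilon,\qquad f(A\hat x-y)\le\epsilon,\qquad g(\hat x)\le g(x).$$

Thus $\mathcal E$ bounds the error of every global minimizer of (1), even when the signal and noise are chosen with knowledge of $A$.

Let $T$ index $k$ largest entries of $h$ in magnitude, and put $\mathcal C_p=\{h:\|h_{T^c}\|_p\le\|h_T\|_p\}$. For a regularizer of order $p$, the error $h=\hat x-x$ lies in $\mathcal C_p$ (Lemma 1). In particular, its $\ell_1$-norm is at most $2\sqrt k\,\mathcal E$.

Except in Theorem 4, we work in the regime

$$k\to\infty,\qquad L=\log(n/k)\to\infty,\qquad \frac m{kL}\to c\in(0,\infty),\qquad \gamma=\frac2c, \tag{2}$$

with $s_f$, $s_g$ and $\epsilon$ fixed. Here $k=o(m)$ and $\log(n/m)\sim L$. "With high probability" (w.h.p.) means with probability tending to one.

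We use the following standard facts.

- **(F1)** Relative entropy is convex and weakly lower semicontinuous. It satisfies the chain rule and the data processing inequality, and $D$ is superadditive over disjoint groups of coordinates.
- **(F2)** $W_2^2(\mu,\mathcal G)\le2D(\mu)$ (Talagrand, 1996). On the line, the increasing coupling attains $W_2$.
- **(F3)** If $X$ and $Z$ are independent and $t\in[0,1]$, then $D(\sqrt tX+\sqrt{1-t}Z)\le tD(X)$. This is the integrated logarithmic Sobolev inequality (Gross, 1975).
- **(F4)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If $B$ is a standard Gaussian matrix with $r$ rows and $U$ is a subset of the unit ball, then $\mathbb E\sup_{z\in U}\|Bz\|_2\le\sqrt r+\mathbb E\sup_{z\in U}\langle\xi,z\rangle$, where $\xi$ is standard Gaussian (Gordon, 1985).

## 3 The Exact Error for Admissible Losses

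Define a set of probability laws on $\mathbb R$ by

$$\mathcal K_\gamma=\{\nu:\ \text{some law }\mu\text{ has }2D(\mu)\le\gamma\text{ and }W_2^2(\mu,\nu)\le\gamma\}.$$

For a lower semicontinuous $\ell\ge0$, put $I_\gamma(\ell)=\inf_{\nu\in\mathcal K_\gamma}\int\ell\,d\nu$. The loss enters through

$$\psi(w)=\tfrac12\min_{0\le t\le1}\big[s_f(t|w|)+s_f((1-t)|w|)\big],\qquad \Lambda(\rho)=I_\gamma\big(\psi(\rho\,\cdot)\big).$$

The function $\psi$ is lower semicontinuous and non-decreasing in $|w|$. Appendix C shows that $\Lambda$ reduces to a maximization over two scalars:

$$\Lambda(\rho)=\sup_{a,b>0}\Big\{-2a\log\mathbb E\exp\Big(-\frac1{2a}\min_w\big[\psi(\rho w)+b(Z-w)^2\big]\Big)-(a+b)\gamma\Big\}. \tag{3}$$

**Theorem 1.** Assume (2). Let $f$ be a loss, let $g$ have order $1$, and let $\rho>0$.

1. If $\Lambda(\rho)>\epsilon$, then $\mathcal E\le\rho$ w.h.p.
2. If $\Lambda(\rho)<\epsilon$ and $g$ has exact order $1$, then $\mathcal E\ge\rho$ w.h.p.

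In particular, if $f$ is admissible, $g$ has exact order $1$, and $\epsilon>0$, then
$$\mathcal E\longrightarrow\sup\{\rho\ge0:\Lambda(\rho)\le\epsilon\}\in[0,\infty]\quad\text{in probability.}$$

The proof is in Appendix C. The bound involves neither $x$ nor $\eta$. When $c>2e$, it is finite for every $\epsilon$ if $s_f$ is unbounded, and for all small $\epsilon$ otherwise (Appendix D). For example, $s_f(w)=w^2$ gives the limit $2\sqrt\epsilon/(\sqrt u-\sqrt\gamma)$, where $u<1$ solves $u-1-\log u=\gamma$.

The theorem also applies where the earlier hypothesis does not. For $c\le11$, the column-normalized matrix violates $\delta_{2k}<4/\sqrt{41}$ w.h.p. (Appendix B.2).

### 3.1 Distributions of the Measured Error

The RIP controls only the second moment of $\mathcal L(Ah)$. A non-convex loss depends on the whole distribution, which the next result describes.

**Theorem 2.** Assume (2).

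1. Let $\ell\ge0$ be lower semicontinuous, and let $a<I_\gamma(\ell)$. Then w.h.p. every unit vector $h\in\mathcal C_1$ satisfies $\int\ell\,d\mathcal L(Ah)>a$.
2. Let $\nu\in\mathcal K_{\gamma_0}$ with $\gamma_0<\gamma$, and let $\sqrt{\gamma_0/\gamma}<\theta<1$. Let $w\in\mathbb R^m$ have i.i.d. entries with law $\nu$, independent of $A$. Then w.h.p. there are vectors $x,u$ with disjoint supports such that $x$ has exactly $k$ non-zero entries, all equal to $k^{-1/2}$, $\|u\|_1\le\theta\sqrt k$, and $A(x-u)$ is a permutation of $w$.

The two constraints defining $\mathcal K_\gamma$ come from different parts of $h$. Choosing the $k$ large entries changes the law by a bounded relative entropy. The many small entries then move it by a bounded transport distance. The proof is in Appendix B.

Montanari & Zhou (2022) proved outer bounds combining entropy and transport for unrestricted projections of Gaussian data in proportional dimension. For the cone $\mathcal C_1$ in regime (2), Theorem 2 gives matching outer and inner bounds.

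## 4 Applications

### 4.1 Breakdown Point of Bounded Losses

Normalize a bounded loss so that $\sup s_f=1$. The budget $\epsilon=\beta$ then allows a fraction $\beta$ of the measurements to be replaced by arbitrary numbers.

For $X\sim\mu$, let $Q_\mu$ be the quantile function of $|X|$. Define

$$V_\tau(\mu)=\int_0^\tau Q_\mu(t)^2\,dt,\qquad \frac2{c_\star(\beta)}=\inf_\mu\max\{2D(\mu),\,V_{1-2\beta}(\mu)\}. \tag{4}$$

**Theorem 3.** Assume (2). Let $f$ be a loss with $\sup s_f=1$, let $g$ have order $1$, and let $\epsilon=\beta\in(0,1/2)$.

1. If $c>c_\star(\beta)$, then $\mathcal E$ is bounded by a constant w.h.p. For the counting loss, $\mathcal E=0$ w.h.p.
2. If $c<c_\star(\beta)$ and $g$ has exact order $1$, then the following holds w.h.p. for each fixed $R>0$. There are a $k$-sparse $x$ and data $y$ with $f(Ax-y)\le\beta$ such that no global minimizer of (1) lies within distance $R$ of $x$.

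Moreover, $c_\star(0)=2e$, and $c_\star(\beta)\sim\frac{12}{\pi}(1-2\beta)^{-3}$ as $\beta\uparrow1/2$.

The curve is the same for all bounded losses, and it starts at the constant of Donoho & Tanner (2009). The proof is in Appendix D.

### 4.2 Non-convex Regularizers near Breakdown

Without outliers, replacing $\ell_1$ by $\ell_p$ for a fixed $p$ changes the required number of measurements by at most a constant factor (Foucart et al., 2010). With outliers, the gain is unbounded.

**Theorem 4.** Let $p\in(0,1]$. Let $0\le q<m/2$ be an integer, and put
$$\beta=\frac qm,\qquad \tau=1-2\beta,\qquad N=k\tau^{-2p/(2-p)},\qquad m_\star=\tau^{-\frac{2+p}{2-p}}\,k\log\Big(e+\frac nN\Big).$$
There are constants $C_p,\kappa_p>0$ depending only on $p$, and an absolute constant $C$, with the following properties.

1. Suppose $m\ge C_pm_\star$. With probability at least $1-e^{-\tau m}$, for every loss $f$, every $g$ of order $p$ and every $\sigma>0$,
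$$\epsilon\le\beta s_f(\sigma)\quad\Longrightarrow\quad\mathcal E\le C\sigma/\tau.$$
In particular, the counting loss with $\epsilon=\beta$ corrects any $q$ errors exactly.
2. Suppose $m\le\kappa_pm_\star$ and $N\le n/2$, and let $\epsilon=\beta$. With probability at least $1-3e^{-\tau m/4}$, exact recovery with the counting loss fails for every $g$ of exact order $p$. On the same event, the error of global minimizers is unbounded for $g=\|\cdot\|_p^p$ and every loss with $\sup s_f=1$.

When $n/k\ge4\tau^{-4}$, the required number of measurements is therefore of order
$$(1-2\beta)^{-(2+p)/(2-p)}\,k\log(n/k).$$
For instance, $p=1/2$ lowers the exponent from $3$ to $5/3$.

Part 1 also gives a $\sqrt\epsilon$ rate with a uniform constant. Take $q=\lfloor m/4\rfloor$ and $\sigma^2=8\epsilon/s_f(1)$. If $\sigma\le1$, then $s_f(\sigma)\ge8\epsilon$, so $O(k\log(e+n/k))$ measurements give $\mathcal E=O(\sqrt{\epsilon/s_f(1)})$. Theorem 4 is proved in Appendix E.

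## 5 Numerical Evaluation

Let $\mu_{a,b}$ have density proportional to $\exp(-\frac a2\min(z^2,b^2))$ with respect to $\mathcal G$, and put $\tau=1-2\beta$. Suppose that $a,b>0$ solve

$$\mu_{a,b}([-b,b])=\tau,\qquad 2D(\mu_{a,b})=V_\tau(\mu_{a,b}). \tag{5}$$

Then $\mu_{a,b}$ attains the infimum in (4) (Appendix D). Table 2 lists the value at $0$ and approximate values obtained from (5). No proof depends on these approximations.

**Table 2: Measurements per $k\log(n/k)$ at outlier fraction $\beta$.**

| $\beta$ | $0$ | $0.1$ | $0.25$ | $0.4$ |
|---|---|---|---|---|
| $c_\star(\beta)$ | $5.44$ | $12.6$ | $48.6$ | $6.1\times10^2$ |

## 6 Discussion, Limitations and Conclusions

For Gaussian measurements, program (1) has an error bound that is independent of the signal and of the size of the outliers. A bounded loss permits any outlier fraction below one half, and the behaviour of the regularizer at zero determines the cost of approaching that limit.

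There are three limitations. First, the finite value in Theorem 1 is exact over all feasible points with $g(\hat x)\le g(x)$. For global minimizers alone it is an upper bound, whereas the thresholds in Theorems 3 and 4 are sharp for global minimizers as well. Second, the results concern Gaussian matrices, and for $p<1$ we determine the order of the threshold but not its constant. Third, we do not give an efficient algorithm for solving (1).

## A Auxiliary Lemmas

The first lemma is the comparison argument of Gribonval & Nielsen (2007).

**Lemma 1.** If $g$ has order $p$, $x$ is $k$-sparse and $g(x+h)\le g(x)$, then $h\in\mathcal C_p$.

*Proof.* Since $s_g(w)/w$ is non-increasing, $s_g$ is subadditive. With $S=\operatorname{supp}x$, this gives $g(x+h)\ge g(x)-g(h_S)+g(h_{S^c})$. Hence
$$g(h_{T^c})\le g(h_{S^c})\le g(h_S)\le g(h_T).$$
Let $a$ be the $k$-th largest magnitude in $h$. If $a=0$, the claim is immediate. Otherwise put $b=s_g(a)/a^p>0$. Then $b\|h_{T^c}\|_p^p\le g(h_{T^c})\le g(h_T)\le b\|h_T\|_p^p$. ∎

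**Lemma 2.** If $\nu_j\in\mathcal K_{\gamma_j}$ and $\gamma_j\to\gamma$, then a subsequence converges weakly to a member of $\mathcal K_\gamma$. The infimum $I_\gamma(\ell)$ is attained. If non-negative lower semicontinuous functions $\ell_j$ increase to $\ell$, then $I_\gamma(\ell_j)\uparrow I_\gamma(\ell)$.

*Proof.* By (F2), the laws $\nu_j$ and their associated laws $\mu_j$ have bounded second moments, so they are tight. Both $D$ and $W_2$ are weakly lower semicontinuous, which gives the first claim. Attainment follows from the lower semicontinuity of $\nu\mapsto\int\ell\,d\nu$.

For the last claim, let $\nu$ be a subsequential limit of minimizers for the $\ell_j$. Then $\int\ell_i\,d\nu\le\lim_jI_\gamma(\ell_j)$ for each $i$. Let $i\to\infty$. ∎

The next lemma is a form of the quotient property (Wojtaszczyk, 2010; Saab & Yılmaz, 2010). We include a proof for the range of parameters needed here.

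**Lemma 3.** Let $B$ be a standard Gaussian $r\times n'$ matrix. Suppose that $\lambda=\log(n'/r)$ exceeds a sufficiently large absolute constant, and put $d=\lceil r/\lambda\rceil$. With probability at least $1-2e^{-r}$, every $z\in\mathbb R^r$ equals $Bu$ for some $u$ with
$$\|u\|_p\le K_p\,d^{1/p-1}\lambda^{-1/2}\|z\|_2,$$
where $K_p$ depends only on $p\in(0,1]$.

*Proof.* We have $r\le d\lambda$ and $\log\binom{n'}d\le3d\lambda$. By (F4) and a union bound, with probability at least $1-e^{-r}$ every submatrix $B_J$ with $d$ columns has norm at most $5\sqrt{d\lambda}$.

Fix a unit vector $z$. The number of columns with $|\langle B_j,z\rangle|\ge\sqrt\lambda$ is binomial, with mean at least $n'e^{-2\lambda/3}=re^{\lambda/3}\ge2d$. It is below $d$ with probability at most $\exp(-re^{\lambda/3}/8)$. Take a union bound over a $1/10$-net of the sphere with at most $21^r$ points. Outside a further event of probability $e^{-r}$, we obtain
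$$\max_{|J|=d}\|B_J^Tz\|_2\ge\tfrac12\sqrt{d\lambda}\,\|z\|_2\quad\text{for all }z.$$

For a maximizing $J$, the $d$-sparse vector $u_1=B_J^Tz/(25d\lambda)$ satisfies
$$\|z-Bu_1\|_2^2\le0.99\|z\|_2^2,\qquad \|u_1\|_p\le d^{1/p-1}\lambda^{-1/2}\|z\|_2.$$
Repeat this step on the residual and add the resulting vectors. The bound follows from the subadditivity of $\|\cdot\|_p^p$ and a geometric series. ∎

## B Proof of Theorem 2

### B.1 First Part

By Lemma 2, we may assume that $\ell$ is bounded and Lipschitz. Suppose that, along a subsequence, some unit vector $h\in\mathcal C_1$ has $\int\ell\,d\mathcal L(Ah)\le a$ with probability bounded away from zero. We show that $I_\gamma(\ell)\le a$.

Fix a small $\delta>0$. Constants $C$ below depend only on $\gamma$ and $\ell$. By (F4) and a union bound, w.h.p. every submatrix of $A$ with $k$ columns has norm at most $C\sqrt m$. Splitting a vector into consecutive groups of $k$ entries, in order of magnitude, then gives

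$$\|Az\|_2\le C\sqrt m\,\big(\|z\|_2+\|z\|_1/\sqrt k\big)\quad\text{for all }z. \tag{6}$$

**Step 1: discretization.** Put $t_0=k$, $d_b=\lceil\delta t_{b-1}\rceil$ and $t_b=t_{b-1}+d_b$. Let $H$ be the largest index with $t_H\le n$. Then $H\le L/\log(1+\delta)$, and $\delta k\le d_b\le2\delta t_{b-1}$ for large $k$.

A unit vector $h\in\mathcal C_1$ satisfies $\|h_{T^c}\|_\infty\le k^{-1/2}$, $\|h_{T^c}\|_1\le\sqrt k$ and $\|h\|_1\le2\sqrt k$. Rank its entries by decreasing magnitude. For $1\le b\le H$, lower the magnitudes with ranks in $(t_{b-1},t_b]$ to the smallest among them, denoted $\alpha_b$. Set the entries beyond rank $t_H$ to zero.

At any level, this removes at most a fraction $2\delta$ of the entries whose magnitude exceeds that level. Integrating over levels shows that the change in $h$ has $\ell_1$-norm at most $4\delta\sqrt k$.

With $v_0=\|h_T\|_2$, the *profile* $(v_0,\alpha_1,\dots,\alpha_H)$ satisfies

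$$0\le v_0\le1,\qquad k^{-1/2}\ge\alpha_1\ge\dots\ge\alpha_H\ge0,\qquad \sum_b d_b\alpha_b\le\sqrt k. \tag{7}$$

In the norm $|v_0|+k^{-1/2}\sum_bd_b|\alpha_b|$, the set (7) contains a $\delta$-net of size at most $(1+4/\delta)^{H+1}=e^{o(m)}$. Round the profile to this net. Also round $h_T/\|h_T\|_2$ to a point $\sigma_0$ in a fixed $\delta$-net of the unit sphere of $\mathbb R^T$, of size at most $(3/\delta)^k$. The result is
$$\tilde h=v_0\sigma_0+\sum_{b=1}^H\alpha_b\sigma_b.$$
For $b\ge1$, the vector $\sigma_b\in\{0,\pm1\}^n$ has $d_b$ non-zero entries. All supports are disjoint.

Using $\|z\|_2^2\le\|z\|_\infty\|z\|_1$ on $T^c$, we get
$$\|h-\tilde h\|_2+\|h-\tilde h\|_1/\sqrt k\le C\sqrt\delta.$$
Put $v_b=\alpha_b\sqrt{d_b}$ for $b\ge1$, so that $\|\tilde h\|_2=\|v\|_2$. By (6) and the pigeonhole principle, there is a deterministic profile with $|\|v\|_2-1|\le C\sqrt\delta$ that has the following property. On an event $E$ of probability $e^{-o(m)}$, some choice of $(\sigma_0,\dots,\sigma_H)$ gives

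$$\int\ell\,d\mathcal L(A\tilde h)\le a+C\sqrt\delta. \tag{8}$$

On $E$, select the first such choice in a fixed ordering.

**Step 2: an entropy bound at every scale.** Put $Y_0=A\sigma_0$ and $Y_b=A\sigma_b/\sqrt{d_b}$. For a deterministic choice of the $\sigma_i$, the matrix $(Y_0,\dots,Y_b)$ is standard Gaussian. There are at most $(3en/(\delta k))^{t_b}$ choices of $(\sigma_0,\dots,\sigma_b)$.

By a union bound, the law of the selected matrix $(Y_0,\dots,Y_b)$, conditional on $E$, has density at most $(3en/(\delta k))^{t_b}/\mathbb P(E)$ with respect to the Gaussian law. Under this conditional law, let $(X_0,\dots,X_H)$ be a uniformly chosen row of $(Y_0,\dots,Y_H)$. Put $\gamma'=\gamma+\delta$. For large $n$, convexity and superadditivity give

$$2D(X_0,\dots,X_b)\le\frac2m\Big(t_b\log\frac{3en}{\delta k}+\log\frac1{\mathbb P(E)}\Big)\le\gamma'\,\frac{t_b}k\qquad(0\le b\le H). \tag{9}$$

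By the chain rule, the left side is $c_0+\dots+c_b$. Here $c_b\ge0$ is twice the expected relative entropy of $X_b$ given its predecessors.

**Step 3: separating entropy from transport.** Let $J$ be the largest index with $c_0+\dots+c_J\le\gamma'$. It exists by (9) at $b=0$.

For $b>J$, let $Z_b$ be the image of $X_b$ under the increasing map from its conditional law, given $X_0,\dots,X_{b-1}$, to $\mathcal G$. This is the sequential coupling used by Talagrand (1996). The variables $Z_b$ are independent standard normals, jointly independent of $(X_0,\dots,X_J)$. By (F2), $\mathbb E(X_b-Z_b)^2\le c_b$. Define
$$X=\sum_{b=0}^Hv_bX_b,\qquad X'=\sum_{b\le J}v_bX_b+\sum_{b>J}v_bZ_b.$$
Data processing and Minkowski's inequality give

$$2D(X'/\|v\|_2)\le\gamma',\qquad \|X-X'\|_{L^2}\le\sum_{b>J}\alpha_b\sqrt{d_bc_b}. \tag{10}$$

The sum is empty if $J=H$. Otherwise, (7) gives $\alpha_bt_b\le2\sqrt k$. Together with $d_b\le2\delta t_b$ and $c_b\le\gamma't_b/k$, this bounds the term $b=J+1$ by $\sqrt{8\delta\gamma'}$.

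For the remaining terms, put $\tilde c_b=c_b1_{b\ge J+2}$. Since $c_0+\dots+c_{J+1}>\gamma'$, inequality (9) yields
$$\sum_{i=1}^b\tilde c_i\le\frac{\gamma'}k\sum_{i=1}^bd_i\qquad(1\le b\le H).$$
The $\alpha_b$ are non-negative and non-increasing. Summation by parts therefore gives $\sum_b\alpha_b\tilde c_b\le(\gamma'/k)\sum_b\alpha_bd_b$. By Cauchy–Schwarz and (7),
$$\sum_b\alpha_b\sqrt{d_b\tilde c_b}\le\sqrt{\gamma'/k}\,\sum_b\alpha_bd_b\le\sqrt{\gamma'}.$$

It follows from (10) that the law of $X/\|v\|_2$ belongs to $\mathcal K_{\gamma+C\sqrt\delta}$. In particular, its second moment is at most $C$. By (8) and the Lipschitz property, $\mathbb E\,\ell(X/\|v\|_2)\le a+C\sqrt\delta$. Letting $\delta\to0$ and applying Lemma 2 gives $I_\gamma(\ell)\le a$, a contradiction. ∎

### B.2 Choosing the Large Entries

Put $M=\lfloor n/(3k)\rfloor$, and divide the first $kM$ columns into $k$ groups of size $M$, as in sparse superposition codes (Joseph & Barron, 2012). Let $\mathcal X$ consist of the vectors with one entry $k^{-1/2}$ in each group and zeros elsewhere.

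**Lemma 4.** If $2D(\mu)<\gamma$, then $F(A)=\min_{x\in\mathcal X}W_2(\mathcal L(Ax),\mu)$ tends to $0$ in probability.

*Proof.* Let $\varphi=d\mu/d\mathcal G$. Clip $\varphi$ to $[1/j,j]$ and renormalize. By dominated convergence, the resulting laws converge to $\mu$ in $W_2$, and their relative entropies converge to $D(\mu)$. We may therefore assume that $\log\varphi$ is bounded.

Let $\mathbb P_x$ be the law of $A$ with density $\prod_i\varphi((Ax)[i])$ relative to the Gaussian law $\mathbb P$. Let $\mathbb P'$ be the average of $\mathbb P_x$ over $x\in\mathcal X$, and put $R=d\mathbb P'/d\mathbb P$. We first show that $\mathrm{KL}(\mathbb P'\|\mathbb P)=o(m)$.

Fix $x_0\in\mathcal X$. Under $\mathbb P_{x_0}$, condition on the columns used by $x_0$. The other columns remain independent and Gaussian. Suppose that $x$ agrees with $x_0$ in exactly the set $S$ of groups, and put $t=|S|/k$. The conditional expectation of $\prod_i\varphi((Ax)[i])$ is
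$$R_S=\prod_i\varphi_t(\xi_S[i]),\qquad \varphi_t(z)=\mathbb E\,\varphi(\sqrt t\,z+\sqrt{1-t}\,Z).$$
Here $\xi_S$ is the sum of the shared columns divided by $\sqrt{|S|}$, and $R_\emptyset=1$.

Under $\mathbb P_{x_0}$, the entries of $\xi_S$ are i.i.d. with law $\varphi_t\,d\mathcal G$. This is also the law of $\sqrt tX+\sqrt{1-t}Z$ for $X\sim\mu$ independent of $Z$. Hence (F3) and $2D(\mu)<\gamma$ give, for large $n$,
$$\mathbb E_{x_0}\log R_S\le mtD(\mu)\le|S|\log M.$$
At most $M^{k-|S|}$ vectors $x$ correspond to each $S$. By the conditional Jensen inequality,
$$\mathbb E_{x_0}\log R\le\mathbb E_{x_0}\log\sum_SM^{-|S|}R_S\le k\log2+\mathbb E_{x_0}\max_S\big(\log R_S-\mathbb E_{x_0}\log R_S\big).$$
Each $\log R_S$ is a sum of $m$ independent, uniformly bounded variables, and there are $2^k$ sets $S$. Hoeffding's maximal bound makes the last term $O(\sqrt{mk})$. Averaging over $x_0$ gives $\mathrm{KL}(\mathbb P'\|\mathbb P)=o(m)$.

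For each $\delta>0$, the law of large numbers gives $\mathbb P'(F\le\delta)\to1$. Data processing gives
$$\mathbb P'(F\le\delta)\log\frac1{\mathbb P(F\le\delta)}\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2,$$
so $\mathbb P(F\le\delta)\ge e^{-o(m)}$. We finish by concentration, following an idea of Frieze (1990). The function $F$ is $m^{-1/2}$-Lipschitz in the Frobenius norm, so (F4) forces $\mathbb EF\le\delta+o(1)$. Since $\delta$ is arbitrary, the lemma follows. ∎

**Comparison with the RIP.** Apply Lemma 4 with sparsity $2k$ and with $\mu$ the centered normal law of variance $0.374$. The parameter $\gamma$ becomes $4/c$, and $2D(\mu)<0.358<4/11$. All column norms are $(1+o(1))\sqrt m$ w.h.p., because $\log n=o(m)$. Thus, for $c\le11$, the column-normalized matrix has $\delta_{2k}\ge0.626-o(1)>4/\sqrt{41}$ w.h.p.

### B.3 Second Part

Choose $\mu$ with $2D(\mu)\le\gamma_0$ and $W_2^2(\mu,\nu)\le\gamma_0$. Let $x\in\mathcal X$ attain the minimum in Lemma 4. Let $w'$ be the permutation of $w$ that is ordered like $Ax$, and put $z=Ax-w'$. Then
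$$\|z\|_2/\sqrt m=W_2(\mathcal L(Ax),\mathcal L(w))\le\sqrt{\gamma_0}+o_P(1).$$
If $z=0$, take $u=0$. Otherwise, reserve two disjoint sets of $\lfloor n/3\rfloor$ columns beyond the first $kM$. They are independent of $z$.

From the first set, select the $m$ columns with the largest inner products with $z/\|z\|_2$. For fixed $\delta\in(0,1)$, the number of inner products above $(1-\delta)\sqrt{2L}$ is binomial with mean $ke^{(2\delta-\delta^2+o(1))L}\gg m$. The average $\zeta$ of the selected inner products therefore satisfies $\zeta\ge(1-o_P(1))\sqrt{2L}$.

The components orthogonal to $z$ are independent of this selection. Their average has expected squared norm at most $1$. Give each selected column the coefficient $\|z\|_2/(m\zeta)$. The resulting vector $u_1$ satisfies
$$\|u_1\|_1\le(1+o_P(1))\frac{\|z\|_2}{\sqrt{2L}},\qquad \|z-Au_1\|_2=o_P(\|z\|_2).$$

Apply Lemma 3 with $p=1$ to the second set. It gives $u_2$ with $Au_2=z-Au_1$ and $\|u_2\|_1=o_P(\|z\|_2/\sqrt L)$. Then $u=u_1+u_2$ satisfies $A(x-u)=w'$ and
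$$\|u\|_1\le\big(\sqrt{\gamma_0/\gamma}+o_P(1)\big)\sqrt k.\qquad∎$$

## C Proof of Theorem 1

**Upper bound.** Monotonicity of $s_f$ gives $2\psi(a-b)\le s_f(|a|)+s_f(|b|)$. Every error $h=\hat x-x$ in Definition 3 therefore satisfies $\int\psi\,d\mathcal L(Ah)\le\epsilon$. By Lemma 1, $h\in\mathcal C_1$. If $\|h\|_2\ge\rho$, then
$$\int\psi(\rho\,\cdot)\,d\mathcal L(Ah/\|h\|_2)\le\epsilon.$$
When $\Lambda(\rho)>\epsilon$, Theorem 2(1) excludes this w.h.p.

**Lower bound.** Choose $\nu\in\mathcal K_\gamma$ with $\int\psi(\rho\,\cdot)\,d\nu<\epsilon$. By convexity of $D$ and $W_2^2$, the mixture $(1-t)\nu+t\mathcal G$ belongs to $\mathcal K_{(1-t)\gamma}$. Since $\mathbb E\psi(\rho Z)<\infty$, we may assume that $\nu\in\mathcal K_{\gamma_0}$ for some $\gamma_0<\gamma$.

Take $\theta,x,u$ from Theorem 2(2), and put $w'=A(x-u)$. By the law of large numbers and integrability,
$$\frac1m\sum_i\psi(\rho w'[i])\to\int\psi(\rho\,\cdot)\,d\nu<\epsilon,\qquad \frac1m\max_i\psi(\rho w'[i])\to0$$
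in probability.

Split each $\rho w'[i]$ into two parts attaining the minimum in the definition of $\psi$. Assign the parts to two vectors $\eta$ and $\eta'$, one coordinate at a time. Always give the costlier part to the vector whose current loss is smaller. Then $\eta+\eta'=\rho w'$, and
$$f(\eta)+f(\eta')=\frac2m\sum_i\psi(\rho w'[i]),\qquad |f(\eta)-f(\eta')|\le\frac2m\max_i\psi(\rho w'[i]).$$
Both losses are thus at most $\epsilon$ w.h.p. For $y=\rho Ax-\eta=\rho Au+\eta'$, both $\rho x$ and $\rho u$ are feasible.

Let $s_0=\lim_{w\downarrow0}s_g(w)/w\in(0,\infty)$. Since $k\to\infty$,

$$g(\rho u)\le s_0\theta\rho\sqrt k,\qquad g(\rho x)=k\,s_g(\rho/\sqrt k)=(1+o(1))s_0\rho\sqrt k. \tag{11}$$

Hence $g(\rho u)<g(\rho x)$ for large $k$. The supports are disjoint, so $\mathcal E\ge\|\rho x-\rho u\|_2\ge\rho$.

**The limit.** Let $\rho_\star$ be the supremum in the statement. Part 1 applies to every $\rho>\rho_\star$. If $0<\rho<\rho_\star$, choose $\rho'>\rho$ with $\Lambda(\rho')\le\epsilon$, and let $\nu$ attain $\Lambda(\rho')$.

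If $\nu$ is the point mass at $0$, then $\Lambda(\rho)=0<\epsilon$. Otherwise $\Lambda(\rho)<\Lambda(\rho')\le\epsilon$, because $\psi$ is strictly increasing on $[0,\infty)$ for admissible $f$. In both cases, part 2 applies. ∎

**Proof of (3).** The value $\Lambda(\rho)$ is the infimum of $\mathbb E\psi(\rho W)$ over joint laws of $(X,W)$ with $2D(X)\le\gamma$ and $\mathbb E(X-W)^2\le\gamma$. This is a convex problem with two scalar constraints, and $X=W\sim\mathcal G$ is strictly feasible. Lagrange duality therefore holds. By concavity of the dual function, it suffices to use multipliers $a,b>0$.

Minimizing the Lagrangian pointwise in $W$ produces the inner minimum in (3). Minimizing over the law of $X$ then uses the Gibbs formula
$$\inf_\mu\Big\{\int\phi\,d\mu+2aD(\mu)\Big\}=-2a\log\mathbb E\,e^{-\phi(Z)/(2a)}.\qquad∎$$

## D Proof of Theorem 3

Put $\tau=1-2\beta$ and $\ell_0(z)=1_{z\ne0}$. The cheapest way to create an atom of mass $\tau$ at the origin is to move the mass of smallest magnitude. Thus

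$$V_\tau(\mu)=\min\{W_2^2(\mu,\nu):\nu(\{0\})\ge\tau\}. \tag{12}$$

**Part 1.** If $c>c_\star(\beta)$, then (4) and (12) show that no $\nu\in\mathcal K_\gamma$ has $\nu(\{0\})\ge\tau$. By attainment in Lemma 2, $I_\gamma(\ell_0)>2\beta$.

The bounds $\frac12s_f(|w|/2)\le\psi(w)\le\frac12s_f(|w|)$ show that $\psi(\rho\,\cdot)\uparrow\ell_0/2$ as $\rho\to\infty$. By Lemma 2, $\Lambda(\rho)>\beta$ for some finite $\rho$, and Theorem 1 applies.

For the counting loss, use Theorem 2(1) with $\ell_0$. W.h.p., $Ah$ has more than $2\beta m$ non-zero entries for every non-zero $h\in\mathcal C_1$. An error from Definition 3 gives at most $2\beta m$ such entries, so it must vanish.

**Part 2.** If $c<c_\star(\beta)$, some $\mu$ has $2D(\mu)<\gamma$ and $V_\tau(\mu)<\gamma$. By continuity in $\tau$ and (12), there are $\gamma_0<\gamma$ and $\nu\in\mathcal K_{\gamma_0}$ with $\nu(\{0\})>\tau$.

Then $\int\psi(\rho\,\cdot)\,d\nu<\beta$ for every $\rho$. The construction in Appendix C therefore applies with the same $\theta$ for every fixed $\rho$. Let $S=\operatorname{supp}x$. Any global minimizer $\hat x$ has $g(\hat x)\le g(\rho u)$. Subadditivity and (11) give
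$$(1-\theta-o(1))s_0\rho\sqrt k\le g(\rho x)-g(\hat x)\le g\big((\rho x-\hat x)_S\big)\le s_0\sqrt k\,\|\rho x-\hat x\|_2.$$
Take $\rho=2R/(1-\theta)$, with $\rho x$ as the signal.

**The endpoints.** A law with second moment $u$ has $2D(\mu)\ge u-1-\log u$, with equality for the centered normal law. At $\beta=0$, the infimum in (4) is therefore
$$\min_{u>0}\max\{u-1-\log u,\ u\}=1/e.$$

As $\tau\to0$, the choice $\mu=\mathcal G$ gives the upper bound $V_\tau(\mathcal G)\sim\pi\tau^3/6$. Any better choice has $D(\mu)=O(\tau^3)$. By Pinsker's inequality, its total variation distance from $\mathcal G$ is $O(\tau^{3/2})$. Hence $\mu([-w,w])\le w\sqrt{2/\pi}+O(\tau^{3/2})$ for all $w\ge0$, and
$$V_\tau(\mu)\ge\frac\pi2\int_0^\tau\big(t-O(\tau^{3/2})\big)_+^2\,dt=(1-o(1))\frac{\pi\tau^3}6.$$
This proves the asymptotic formula. ∎

**Finiteness for $c>2e$.** In this range, the point mass at $0$ is not in $\mathcal K_\gamma$, so $I_\gamma(\ell_0)>0$. For any loss, Lemma 2 gives $\lim_{\rho\to\infty}\Lambda(\rho)=\frac12(\sup s_f)\,I_\gamma(\ell_0)$. This proves the finiteness claim after Theorem 1.

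**Justification of (5).** Every law $\mu$ satisfies
$$V_\tau(\mu)\ge\int\min(z^2,b^2)\,d\mu-(1-\tau)b^2,$$
with equality when $\mu([-b,b])=\tau$. By the Gibbs formula, a solution $\mu_{a,b}$ of (5) therefore minimizes $2D(\mu)+aV_\tau(\mu)$. Since $2D$ and $V_\tau$ agree at $\mu_{a,b}$, it also minimizes their maximum.

## E Proof of Theorem 4

Put $r=m-2q=\tau m$. We use the identities

$$\tau m_\star=N\log(e+n/N),\qquad (k/N)^{1/p-1/2}=\tau. \tag{13}$$

In this appendix, $A_I$ is the submatrix with row set $I$. Constants $C$ are absolute, and constants $K_p$ depend only on $p$.

### E.1 First Part

We show that, for a small absolute constant $\delta\in(0,1/2)$, with probability at least $1-e^{-r}$,

$$\|A_Ih\|_2\ge\delta\tau\sqrt r\,\|h\|_2\quad\text{for all }h\in\mathcal C_p\text{ and all }|I|=r. \tag{14}$$

This implies the theorem. If $\epsilon\le\beta s_f(\sigma)$, each residual in Definition 3 has at most $q$ entries of magnitude at least $\sigma$. At least $r$ entries of $A(\hat x-x)$ therefore have magnitude at most $2\sigma$. Lemma 1 and (14) give $\mathcal E\le2\sigma/(\delta\tau)$.

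**Rounding.** Let $d=\lceil K_pN\rceil$ with $K_p$ large, and define $\omega$ by $d\omega^p=2k^{1-p/2}$. By (13), we can arrange that
$$\sqrt d\,\omega=2^{1/p}\tau(N/d)^{1/p-1/2}\le\delta\tau.$$
A unit vector $h\in\mathcal C_p$ has $\|h\|_p^p\le d\omega^p$. Round its entries towards zero to multiples of $\omega$, and call the result $h_0$. The remainder $z=h-h_0$ satisfies $|z[j]|\le\min(|h[j]|,\omega)$. Hence $\|z\|_2\le\sqrt d\,\omega$ and $\|z\|_1\le d\omega$. Thus $h_0\ne0$ and
$$z\in\delta\tau U,\qquad U=\{z:\|z\|_2\le1,\ \|z\|_1\le\sqrt d\}.$$

Put $\lambda=\log(e+n/d)$. The vector $h_0/\omega$ has integer entries and satisfies $\|h_0/\omega\|_p^p\le d$. The number of possible $h_0$ is therefore at most
$$e^{\lambda d}\Big(\sum_{a\in\mathbb Z}e^{-\lambda|a|^p}\Big)^n\le\exp(\lambda d+K_pne^{-\lambda})\le e^{(1+K_p)d\lambda}.$$
Truncating the entries of a standard Gaussian vector $\xi$ at $\sqrt{2\lambda}$ gives
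$$\mathbb E\sup_{z\in U}\langle\xi,z\rangle\le\sqrt{2d\lambda}+\Big(n\,\mathbb E\big(|Z|-\sqrt{2\lambda}\big)_+^2\Big)^{1/2}\le3\sqrt{d\lambda}.$$
If $C_p$ is large enough, (13) makes these two bounds at most $e^r$ and $\sqrt r$, respectively.

**Union bound.** Fix $h_0$ and $I$, and let $P$ be the orthogonal projection onto $h_0^\perp$. The standard Gaussian vector $Y=A_Ih_0/\|h_0\|_2$ is independent of $V=\sup_{z\in U}\|A_IPz\|_2$. Projection does not increase Gaussian width. Hence (F4) gives $\mathbb EV\le2\sqrt r$ and $\mathbb E(V+\sqrt r)^r\le(C\sqrt r)^r$.

Every unit vector $h\in\mathcal C_p$ that rounds to $h_0$ has $\|Ph\|_2\le1/2$, so
$$\|A_Ih\|_2\ge\tfrac12\|Y\|_2-\delta\tau V.$$
Also, $\mathbb P(\|Y\|_2\le t\sqrt r)\le(\sqrt e\,t)^r$ for every $t>0$. Conditioning on $V$, the probability that some such $h$ violates (14) for this $I$ is at most
$$\mathbb P\big(\|Y\|_2\le2\delta\tau(V+\sqrt r)\big)\le(C\delta\tau)^r.$$
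There are at most $e^r(e/\tau)^r$ pairs $(h_0,I)$. The total failure probability is at most $(Ce^2\delta)^r$, which is at most $e^{-r}$ for small $\delta$. ∎

### E.2 Second Part

Let $x$ be the indicator vector of the first $k$ coordinates. Let $I$ index the $r$ entries of $Ax$ of smallest magnitude. With probability at least $1-e^{-r/4}$,

$$\|A_Ix\|_2\le C\tau\sqrt{kr}. \tag{15}$$

For $\tau\le1/4$, this follows from a Chernoff bound applied to the centered interval of Gaussian measure $2\tau$, whose length is $O(\tau)$. For $\tau>1/4$, it follows from $\|Ax\|_2\le2\sqrt{km}$.

The submatrix formed by the rows $I$ and the last $n'=n-k$ columns is standard Gaussian and independent of $A_Ix$. Since $k\le N\le n/2$, we have $n'\ge n/2$ and
$$r\le\kappa_pN\log(e+n/N)\le\kappa_pn.$$
For small $\kappa_p$, Lemma 3 therefore applies with $\lambda=\log(n'/r)$. Moreover,
$$\log(e+n/N)\le\log(e+r/N)+\log(n/r)\le r/N+2\lambda.$$
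These inequalities give $r/\lambda\le4\kappa_pN$ and $\lceil r/\lambda\rceil\le2N$.

By Lemma 3, (15) and (13), with probability at least $1-3e^{-r/4}$ there is a vector $u$ with $A_Iu=A_Ix$ and
$$\|u\|_p\le K_pN^{1/p-1}\sqrt{r/\lambda}\;\tau\sqrt k\le2K_p\sqrt{\kappa_p}\;k^{1/p}<\|x\|_p,$$
provided that $\kappa_p$ is small enough.

The vector $A(x-u)$ has at most $2q$ non-zero entries. Write it as $\eta+\eta'$ with both terms $q$-sparse. For any $t>0$, both $tx$ and $tu$ are feasible for the data $y=t(Ax-\eta)$, whenever $s_f\le1$ and $\epsilon=\beta$.

If $g$ has exact order $p$, then $g(tu)/g(tx)\to\|u\|_p^p/k<1$ as $t\downarrow0$. Thus $tx$ is not a minimizer for small $t$, and exact recovery fails.

If $g=\|\cdot\|_p^p$, then for every $t>0$ every minimizer $\hat x$ satisfies
$$\|\hat x-tx\|_p^p\ge g(tx)-g(\hat x)\ge t^p\big(k-\|u\|_p^p\big).$$
This is unbounded as $t\to\infty$. ∎
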